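# Recurrent Patterns and Overgeneration in Distributional Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which repeatable constructions are permitted by the congruential, finite-kernel, and finite-context classes of multiple context-free grammars, with no bound on dimension. A string is *recurrent* if it can occur arbitrarily often in a sentence, and a *recurrent pattern* is a finite-state transduction of the set of recurrent strings. For congruential grammars, the recurrent patterns are exactly the context-free languages. For kernels of size one, they are exactly the results of substituting context-free languages into non-branching multiple context-free languages. These patterns are well-nested and include cross-serial dependencies, but exclude MIX and the copying of Dyck words. They shrink to the context-free patterns if the language is closed under coordination. With kernels of size two, or one characterizing context, every multiple context-free pattern occurs. Finally, a congruential language that has a conjunction and parentheticals, in senses defined below, is either context-free or rationally equivalent to MIX over three or more letters.

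## 1 Introduction

Grammar formalisms that are rich enough for natural language also generate patterns that no natural language exhibits. One response is to restrict the formalism, for example by requiring multiple context-free grammars (MCFGs) to be well-nested. Another is to argue that the unattested patterns cannot be learned. Hao (2019) tests the second response against the Distributional Learning paradigm of Clark and Eyraud (2007). He finds that three unnatural languages belong to small learnable classes: the length constraint $\mathrm{MOD}_n$, the free word order language MIX, and the structure-copying language $\mathrm{COPY}_3(D_1)$.

These examples leave open what the learnable classes do predict about typology. They also treat each pattern as an entire language, whereas a syntactic construction is normally confined to a phrase or clause and can be used many times in one sentence. This paper gives the exact typology of constructions of that kind, formalized as *recurrent patterns* (Theorem 7).

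| Grammars, of any dimension | Recurrent patterns | Cross-serial dependencies | MIX, $\mathrm{COPY}_3(D_1)$ |
|---|---|---|---|
| congruential | context-free | no | no |
| kernels of size one | spinal, hence well-nested | yes | no |
| kernels of size two, or one context | multiple context-free | yes | yes |

In the middle row, well-nestedness follows from a learnability condition, although the grammars themselves may be ill-nested. The non-context-free patterns in this row are available only to languages that are not closed under coordination (Proposition 10).

Recurrent patterns do not detect constraints on the sentence as a whole, so a second theorem treats those. For congruential languages with a conjunction and parentheticals (Definition 16), the languages $\mathrm{MIX}_d$ are, up to rational equivalence, the only way to exceed context-freeness (Theorem 17).

The closest earlier result is Hao's proof that $\mathrm{COPY}_n(K)$ has a congruential grammar of dimension $n$ only if $K$ is regular. As he notes, this can fail in higher dimensions. He also observes that his grammar for $\mathrm{COPY}_3(D_1)$ needs a kernel of size two because a single tuple fits misaligned contexts. The upper bounds below develop that observation into an argument about all grammars. Kanazawa and Yoshinaka (2017) compare kernel and context properties for context-free grammars. Clark (2021) learns a class of MCFGs in which well-nestedness is assumed. Kuriyama (2026) shows that regular languages with an abelian counting constraint satisfy a guarded form of substitutability, while Theorem 17 goes from a distributional condition to counting.

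Sections 2 and 3 introduce the grammars and the learnable classes. Section 4 characterizes recurrent patterns, Section 5 treats sentence-wide constraints, and Section 6 returns to overgeneration.

## 2 Preliminaries

The notation follows Hao (2019). The letter $L$ denotes a nonempty language over a finite alphabet $\Sigma$. Its members are *sentences*, and $\mathrm{Fact}(L)$ is the set of their factors, or contiguous substrings.

A *$k$-context* $\mathbf c=c_0\square c_1\cdots\square c_k$ wraps a tuple $\mathbf x=\langle x_1,\dots,x_k\rangle$ to give $\mathbf c\odot\mathbf x=c_0x_1c_1\cdots x_kc_k$. Any of these strings may be empty. For a set $X$ of $k$-tuples and a set $C$ of $k$-contexts, let

$$X^\triangleright=\{\mathbf c\mid \mathbf c\odot X\subseteq L\},\qquad C^\triangleleft=\{\mathbf x\mid C\odot\mathbf x\subseteq L\}.$$

We write $\mathbf x\equiv\mathbf y$ if $\mathbf x^\triangleright=\mathbf y^\triangleright$. On strings, $\equiv$ is the syntactic congruence.

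A *rational image* of a language is its image under a nondeterministic finite-state transducer. Two languages are *rationally equivalent* if each is a rational image of the other.

The language $\mathrm{MOD}_n$ consists of the strings of length divisible by $n$. The language $\mathrm{MIX}_d$ consists of the strings over $d$ letters in which all letters are equally frequent, and $\mathrm{MIX}=\mathrm{MIX}_3$. The Dyck language over $n$ bracket pairs is $D_n$, and $\mathrm{COPY}_n(K)=\{(w\#)^n\mid w\in K\}$.

### 2.1 Multiple Context-Free Grammars

An MCFG $G$ (Seki et al., 1991) has finitely many rules

$$A(y_1,\dots,y_k)\leftarrow B_1(\mathbf x_1)\cdots B_n(\mathbf x_n),$$

where $k\ge1$ is the *dimension* of $A$ and the $y_i$ are strings of terminals and variables. Each variable occurs exactly once in $y_1\cdots y_k$, and the variables of each $\mathbf x_j$ keep their order. The set of tuples derived from $A$ is $\mathcal L(G,A)$. Start symbols have dimension 1, and together they generate a *multiple context-free language* (MCFL). We assume that every nonterminal occurs in the derivation of a sentence.

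The grammar is *well-nested* if no rule interleaves the variables of two distinct children in the order $x\cdots x'\cdots x\cdots x'$. It is *non-branching* if $n\le1$ in every rule.

We write $\kappa$, $\rho$, and $\lambda$ for positive bounds on the dimensions, the number of children in a rule, and the number of terminals in a rule. Suppose some positions of a sentence are marked. If a derivation node covers $M>\lambda$ marks, then some child covers at least $(M-\lambda)/\rho$. A *heavy path* starts at the root and always moves to a child covering the most marks.

**Definition 1.** An MCFG is *spinal* if its nonterminals can be divided into *spine* and *side* nonterminals so that:

- start symbols are spine nonterminals;
- side nonterminals have dimension 1 and have only side nonterminals as children; and
- every rule has at most one spine nonterminal as a child.

A language is spinal if it has a spinal grammar.

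Equivalently, a spinal language results from substituting context-free languages for the letters of a non-branching MCFL. Spinal grammars are well-nested, since no rule has two children of dimension greater than 1. The usual constructions for union, homomorphism, regular substitution, and concatenation or intersection with a regular language preserve the spinal form. Spinal languages are therefore closed under finite unions and rational images, as are the context-free languages and the MCFLs.

We will use the standard context-free approximation $\hat G$ of $G$ (see Burden and Ljunglöf, 2005). It has a nonterminal $A_i$ for the $i$th component of each $A$. A rule $r$ as displayed above gives the productions $r_i\colon A_i\to y_i$, with each variable replaced by the corresponding nonterminal. Every derivation in $G$ determines a forest of $\hat G$-derivations, one for each component. When components are empty, their left-to-right order is understood to be their order in this forest.

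### 2.2 Recurrence

**Definition 2.** A string is *recurrent* in $L$ if, for every $n$, some sentence contains $n$ disjoint occurrences of it. The set of recurrent strings is $\mathrm{Rec}(L)$. A *recurrent pattern* of $L$ is a rational image of $\mathrm{Rec}(L)$.

For example, let $K\subseteq\Delta^*$ and $\#\notin\Delta$, and let $K^\sharp=(\#K)^*\#$ be the language of sequences of $K$-clauses. For $w\in\Delta^*$, the string $\#w\#$ is recurrent in $K^\sharp$ exactly when $w\in K$. Thus $K$ is a recurrent pattern of $K^\sharp$. The transducer in Definition 2 isolates a construction, as the homomorphism and regular intersection do in Shieber's (1985) argument about Swiss German.

A *pump* at a nonterminal $B$ of dimension $k$ is a derivation tree with root $B$ that is complete except for one other node labelled $B$, the *hole*. Its *spine* is the path from the root to the hole. Its yield is a tuple $Q(x_1,\dots,x_k)$ containing the variables of the hole. These variables cut the $k$ components into $2k$ terminal strings, the *blocks* of $Q$.

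**Lemma 3.** *A nonempty string is recurrent in $\mathcal L(G)$ if and only if it is a factor of a block of a pump.*

*Proof.* Stacking $n$ copies of a pump produces $n$ disjoint copies of each block.

Conversely, take a sentence with many disjoint occurrences of $f$, and mark their first letters. Along a heavy path, the number of marks falls to at most $\lambda$, and never falls from $M$ to below $(M-\lambda)/\rho$ in one step. It therefore takes as many distinct values as we wish. Hence two nodes on the path have the same label and differ by more than $2\kappa$ marks. Some block of the pump between them contains two marks, and so contains the occurrence of $f$ beginning at the first. ∎

## 3 Learnable Classes of Grammars

The following classes are due to Yoshinaka and Clark (2012) and Clark and Yoshinaka (2012). Once their numerical parameters are fixed, the first is learnable from membership and equivalence queries, and the others from positive data and membership queries. Clark and Yoshinaka (2016) survey the algorithms. As in Hao (2019), the kernel and context properties are the weak versions.

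**Definition 4.** Let $G$ generate $L$.

- $G$ is *congruential* if $\mathbf x\equiv\mathbf y$ whenever $\mathbf x$ and $\mathbf y$ are derived from the same nonterminal.
- $G$ has the *$k$-finite kernel property* ($k$-FKP) if for each $A$ there is a set $K_A$ of at most $k$ tuples with $K_A^\triangleright=\mathcal L(G,A)^\triangleright$.
- $G$ has the *$k$-finite context property* ($k$-FCP) if for each $A$ there is a set $C_A$ of at most $k$ contexts with $C_A^\triangleleft=\mathcal L(G,A)^{\triangleright\triangleleft}$.

A language has one of these properties if some grammar for it, of any dimension, does.

Congruential grammars have the 1-FKP. In both classes, one tuple can stand for a nonterminal.

**Lemma 5.** *A language with the 1-FKP has a grammar in which each nonterminal $A$ derives a tuple $\theta_A$ such that $\theta_A^\triangleright\subseteq\mathbf x^\triangleright$ for all $\mathbf x$ derived from $A$.*

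*Proof.* Choose $\theta_A$ with $\theta_A^\triangleright=\mathcal L(G,A)^\triangleright$. If $K_A$ is empty, any member of $\mathcal L(G,A)$ will do. Let $X_A=\theta_A^{\triangleright\triangleleft}$.

The sets $X_A$ are closed under the rules. To see this, let a rule for $A$ compute the function $f$, and let $\mathbf c\in\theta_A^\triangleright$. Then $\mathbf c\odot f(\mathbf z_1,\dots,\mathbf z_n)\in L$ for all $\mathbf z_j\in\mathcal L(G,B_j)$. Fixing all arguments but the $j$th leaves a context that accepts $\mathcal L(G,B_j)$, and hence accepts $X_{B_j}$. We can thus enlarge the range of each argument in turn to $X_{B_j}$.

For a start symbol $S$ we have $X_S\subseteq L$. Adding the rules $A(\theta_A)\leftarrow$ therefore preserves $L$ and keeps every tuple derived from $A$ inside $X_A$. ∎

For a congruential grammar, we simply let $\theta_A$ be any tuple derived from $A$. In either case, let $\theta$ be the homomorphism that fixes terminals and sends $A_i$ to the $i$th component of $\theta_A$. For a rule $r$ for $A$, let $\ell_r\in\mathcal L(G,A)$ be the result of applying $r$ to the representatives of its children. Rewriting with such representatives is used by Autebert and Boasson (1992) and Kanazawa and Kappé (2018) in dimension 1.

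In higher dimensions, $\theta_A$ can be replaced wherever its components occur in order, even if those occurrences are unrelated.

**Example 6.** Let $K=\{wcw\mid w\in\{a,b\}^*\}$. The obvious grammar for $K^\sharp$ derives $\langle a,a\rangle$ and $\langle b,b\rangle$ from one nonterminal. It is not congruential, because the context $\#\square ca\#ac\square\#$, whose gaps lie in different clauses, accepts only the first tuple.

## 4 Recurrent Patterns

**Theorem 7.** *Let $K$ be a language.*

*(a) $K$ is a recurrent pattern of a congruential MCFL if and only if $K$ is context-free.*

*(b) $K$ is a recurrent pattern of an MCFL with the 1-FKP if and only if $K$ is spinal.*

*(c) $K$ is a recurrent pattern of a language whose grammar has both the 2-FKP and the 1-FCP if and only if $K$ is an MCFL. The same holds for every larger class of MCFGs.*

Subsections 4.1 to 4.3 prove (b), (a), and (c), in that order. Subsection 4.4 locates the linguistic examples.

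### 4.1 Kernels of Size One

Fix a grammar as in Lemma 5. Call a string $\gamma$ of terminals and $\hat G$-nonterminals *good* if $\theta(\gamma)\in L$. Since $\theta_A^\triangleright\subseteq\ell_r^\triangleright$, we have the following principle.

> (R) Choose any occurrences of $A_1,\dots,A_k$ that appear in this order in a good string, where $k=\dim A$. Rewriting them by the productions $r_1,\dots,r_k$ of a single rule gives a good string.

**Proposition 8.** *If $L$ has the 1-FKP, then $\mathrm{Rec}(L)$ is spinal.*

*Proof.* A *bare pump* is obtained from a pump by cutting off each subtree that hangs from the spine, leaving its root $A$ as a *side leaf* with yield $\langle A_1,\dots,A_{\dim A}\rangle$. Let $E$ be the set of terminal strings derivable in $\hat G$ from blocks of bare pumps. We will show that $\mathrm{Rec}(L)=\mathrm{Fact}(E)\cup\{\varepsilon\}$.

This language is spinal. For each $B$, a non-branching grammar can generate the yields of the bare pumps at $B$, treating the symbols $A_i$ as terminals and writing a separator in place of each variable and between components. Substitute $\mathcal L(\hat G,A_i)$ for each $A_i$, and extract the factors that contain no separator.

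Every block of a pump lies in $E$, so by Lemma 3 it remains to prove $E\subseteq\mathrm{Rec}(L)$. Let $\beta$ be a nonempty block of a bare pump $P$ at $B$. Suppose that $\beta$ derives $w$ in $h$ steps, and let $n\ge1$. Stack $n(2h+1)$ copies of $P$ inside the derivation of a sentence, and put $\theta_B$ in the last hole. The yield is a good string, to which each copy of $P$ contributes its own copy of $\beta$. Order these copies of $\beta$ from left to right. Call the middle $n$ *targets*, and the $nh$ on either side *spares*.

We carry out the derivation of $w$ in every target, one step at a time. Suppose the next step rewrites an occurrence of $C_j$ by $r_j$. This occurrence descends from a symbol $A_i$ of $\beta$, which belongs to a side leaf $s$ of $P$. The productions leading from $A_i$ to $C_j$ come from a chain of rules of $G$ leading from $A$ to $C$.

Take an unused spare on the left. Using (R), apply this chain of rules to the side leaf $s$ of the copy of $P$ that contains the spare. This produces occurrences of $C_1,\dots,C_{\dim C}$, in order, with $C_j$ inside the spare. Hence $C_1,\dots,C_{j-1}$ precede all targets. An unused spare on the right similarly supplies $C_{j+1},\dots,C_{\dim C}$ after all targets. Now apply $r$ to these occurrences together with the $C_j$ in the target.

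The result is good. Apart from the intended step, only material from the two spare copies of $P$ has changed. After $nh$ such steps, we have a good string containing $n$ disjoint copies of $w$. ∎

The converse uses the familiar device of giving each nonterminal its own letters, or *anchors* (see Clark and Fijalkow, 2020; Clark, 2021).

**Proposition 9.** *Every spinal language is a recurrent pattern of a language with the 1-FKP.*

*Proof.* If $K\subseteq\Delta^*$ is spinal, so is $K^\sharp$. To see this, give every spine nonterminal a new first component $z$, passed up unchanged from its spine child. A spine rule with no spine child takes $z$ from a new spine nonterminal $Z$. Make $Z$ the only start symbol, with rules $Z(\#)\leftarrow$ and $Z(zx\#)\leftarrow S(z,x)$ for each former start symbol $S$.

Now give every nonterminal $A$ a rule $A(\mathbf a_A)\leftarrow$, where $\mathbf a_A$ is a tuple of distinct fresh letters, and let $L$ be the resulting language. Suppose $\mathbf c\odot\mathbf a_A\in L$. The letters filling the gaps come from a single derivation node. For a side nonterminal there is only one letter, and a derivation can use at most one of the new rules for spine nonterminals. Hence $\mathbf c$ accepts everything derived from $A$, and $\{\mathbf a_A\}$ is a kernel.

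If $w\in K$, then $\#w\#$ is recurrent in $L$. Conversely, suppose $w\in\Delta^*$ and $\#w\#\in\mathrm{Fact}(L)$. Replacing the uses of new rules by old derivations leaves this factor intact and gives a member of $K^\sharp$, so $w\in K$. ∎

This proves Theorem 7(b). The language just constructed has letters that can occur only once in a sentence. Some obstacle to repeating sentences is unavoidable. Say that $L$ is *closed under coordination* if $LmL\subseteq L$ for some string $m$.

**Proposition 10.** *If $L$ has the 1-FKP and is closed under coordination, then $\mathrm{Rec}(L)=\mathrm{Fact}(L)$ is context-free.*

*Proof.* The equality is immediate. For each $A$, choose a good string $\gamma_A$ containing $A_1,\dots,A_{\dim A}$ in order. If $\gamma$ is good, so is $\gamma_Am\gamma m\gamma_A$. By (R), any $A_i$ in $\gamma$ can now be rewritten, with the earlier components taken from the left copy of $\gamma_A$ and the later ones from the right copy. By induction, every sentential form of $\hat G$ is a factor of a good string. Since $L\subseteq\mathcal L(\hat G)$, it follows that $\mathrm{Fact}(L)=\mathrm{Fact}(\mathcal L(\hat G))$. ∎

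### 4.2 Congruential Grammars

In a congruential grammar, replacements can also be run backwards. This allows us to separate the components of the spine nodes as well, without assuming coordination.

**Proposition 11.** *If $L$ is congruential, then $\mathrm{Rec}(L)$ is context-free.*

Let $Q$ be a pump of dimension $k$, and let $0\le g\le k$. Say that $Q$ *respects* $g$ if its first $g$ components contain exactly the variables $x_1,\dots,x_g$. In that case its *$g$-tail* is the block following $x_g$, if $g\ge1$. Its *$g$-head* is the block preceding $x_{g+1}$, if $g<k$.

**Lemma 12.** *Every block of a pump is a factor of a head or tail of a pump.*

*Proof.* For a pump, let $\varphi(i)$ be the index of the component containing $x_i$. These maps are monotone and compose when pumps are stacked. Thus some power $E$ of the given pump has an idempotent $\varphi$, which is also the map of $E^3$.

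Each nonempty fibre $\varphi^{-1}(j)$ is an interval $\{g'+1,\dots,g\}$ containing $j$. Hence $E^3$ respects both $g'$ and $g$. All variables in component $j$ of $E^3$ lie within the substring supplied by component $j$ of the innermost $E$. The rest of that component lies in the $g'$-head or the $g$-tail. Each block of the middle $E$ lies in such a component and outside that substring. Each block of the given pump is a factor of one of these blocks. ∎

Reversing all strings and tuples preserves congruentiality and exchanges heads with tails, so we need only treat tails. Fix $B$, with $\theta_B=\langle b_1,\dots,b_k\rangle$, and fix $g\ge1$. Let $\Pi$ be the set of pumps at $B$ that respect $g$.

Consider a node $\nu$ of a pump in $\Pi$. A component of $\nu$ is *free* if it lies within the first $g$ components of the pump and strictly to the right of $x_g$. A free component contains no variable. Let $q$ be the number of components of $\nu$ that lie within the first $g$ components of the pump, and let $p$ be the number of these that are not free. Then component $i$ is free exactly when $p<i\le q$. The *type* of $\nu$ records its label, the numbers $p$ and $q$, and whether $\nu$ is on the spine. There are finitely many types.

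Let $V$ be the set of yields of free components in pumps of $\Pi$. A *template* is a string over $\Sigma\cup\{*\}$, where each $*$ matches an arbitrary string. A template $f$ is *safe* if, for every finite sequence $v_1,\dots,v_n\in V$, some sentence matches

$$*\,b_1*\cdots*b_g*f*v_1*\cdots*v_n*b_{g+1}*\cdots*b_k\,*.\tag{S}$$

Write $z\approx z'$ if replacing $z$ by $z'$, or $z'$ by $z$, in a safe template always gives a safe template. This is a congruence on $\Sigma^*$.

If $t$ is the $g$-tail of a pump in $\Pi$, then $t*t*\cdots*t$ is safe. Indeed, let $Q_1,\dots,Q_N\in\Pi$. In $Q_N(\cdots Q_1(\theta_B))$, the tail and free components of each $Q_j$ follow $b_g$, precede those of $Q_{j+1}$, and lie within the first $g$ components. We can choose the $Q_j$ to supply first the copies of $t$ and then $v_1,\dots,v_n$.

**Lemma 13.** *Let $\nu$ and $\nu'$ be nodes of the same type in pumps $Q,Q'\in\Pi$. Let $\mathbf y$ and $\mathbf y'$ be their yields when the holes are filled with $\theta_B$. Then $y_i\approx y'_i$ for each free index $i$.*

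*Proof.* Suppose $\alpha y_i\beta$ is safe, and let $v_1,\dots,v_n\in V$. Choose a sentence matching (S) for $f=\alpha y_i\beta$ and the longer sequence $y_{i+1},\dots,y_q,v_1,\dots,v_n$. Replace the displayed occurrence of $\theta_B$ by the congruent tuple $Q(\theta_B)$. The resulting sentence contains, in order:

1. $y_1,\dots,y_{i-1}$, within the first $g$ components of $Q(\theta_B)$;
2. $y_i$, within $f$;
3. $y_{i+1},\dots,y_q$, from the longer sequence; and
4. the remaining components of $\mathbf y$, within the last $k-g$ components of $Q(\theta_B)$.

Replace this occurrence of $\mathbf y$ by $\mathbf y'$. We obtain a sentence containing a match for $\alpha y'_i\beta$, followed by $v_1,\dots,v_n$.

It remains to find $b_1,\dots,b_g$ before this material and $b_{g+1},\dots,b_k$ after it. If $\nu$ is off the spine, the copy of $\theta_B$ in the hole is untouched and has the required position. If $\nu$ is on the spine, so is $\nu'$. Then $y'_1,\dots,y'_{i-1}$ contain $b_1,\dots,b_g$, and the components after $y'_q$ contain $b_{g+1},\dots,b_k$. So $\alpha y_i'\beta$ is safe. The other direction is symmetric. ∎

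*Proof of Proposition 11.* Define a context-free grammar $H$ with a nonterminal $(T,i)$ for each type $T$ occurring in $\Pi$ and each free index $i$. Whenever a node of type $T$ in a pump of $\Pi$ uses the rule $r$, give $(T,i)$ the production $r_i$, with the types of that node's children in place of their labels. This is well defined, since parts of a free component are free, and it gives finitely many productions.

If $(T,i)$ derives $w$ in $H$, then $w\approx z$ for every yield $z$ of an $i$th component of type $T$. This follows by induction on the derivation. The induction hypothesis gives $w\approx z_0$, where $z_0$ is the yield at a node that supplied the first production. Lemma 13 gives $z_0\approx z$.

The $g$-tail of $Q\in\Pi$ is assembled going up the spine. Each rule appends some terminals and free components of its children to the component containing $x_g$. Writing these free components as nonterminals of $H$ gives a string $\gamma(Q)$. The set $\{\gamma(Q)\mid Q\in\Pi\}$ is regular, because a finite automaton can guess the rules and types along the spine and check them locally:

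- The number $q$ is $g$ at the root, is determined downwards by the rules, and must be $g$ at the hole.
- The number $p$ is $g$ at the hole and is determined upwards, being the index of the component containing $x_g$.
- These numbers and the rules determine the types of the children off the spine.

Let $E_{B,g}$ be the context-free language that $H$ derives from this regular set. It contains every $g$-tail at $B$. Each $w\in E_{B,g}$ satisfies $w\approx t$ for some such tail $t$. Hence $w*\cdots*w$ is safe, and $w$ is recurrent. By Lemmas 3 and 12, $\mathrm{Rec}(L)$ consists of $\varepsilon$ and the factors of the finitely many languages $E_{B,g}$ and their counterparts for heads. It is therefore context-free. ∎

For the converse in Theorem 7(a), consider $D_3$. It is congruential, since its usual grammar derives only strings congruent to $\varepsilon$. Let $\langle\,,\rangle$ be its third bracket pair. For $w$ over the other two pairs, $\langle w\rangle$ is recurrent exactly when $w\in D_2$. Every context-free language is a rational image of $D_2$ (Chomsky and Schützenberger, 1963), and hence is a recurrent pattern of $D_3$.

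### 4.3 Larger Kernels and Contexts

Every recurrent pattern of an MCFL is an MCFL. This follows from Lemma 3, since an MCFG can generate the yields of pumps with separators between their blocks. The next proposition completes Theorem 7.

**Proposition 14.** *Every MCFL $K$ is a recurrent pattern of a language whose grammar has the 2-FKP and the 1-FCP. It is also a recurrent pattern of a language that has the 2-FKP and is closed under coordination.*

*Proof.* Start with a grammar for $K^\sharp$. Give each nonterminal $A$ two new childless rules $p_A$ and $q_A$ with empty components. Enclose component $i$ of every rule $r$, old or new, in fresh brackets $[_{r,i}\ ]_{r,i}$. Finally, introduce a sole start symbol $Z$ with the rule $Z(\dagger)\leftarrow$ and, for each $A$, the rule

$$Z(a_0x_1a_1\cdots x_ka_k)\leftarrow A(x_1,\dots,x_k).$$

Here $\dagger$ is a fresh letter, and $a_0,\dots,a_k$ are fresh letters particular to $A$.

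The context $a_0\square a_1\cdots\square a_k$ accepts exactly the tuples derived from $A$, and $\square$ accepts exactly the strings derived from $Z$. This gives the 1-FCP.

The set $\{\dagger\}$ is a kernel for $Z$. For another nonterminal $A$, let $\mathbf p$ and $\mathbf q$ be the yields of $p_A$ and $q_A$, and suppose $\mathbf c$ accepts both. A derivation can be read from its sentence top-down. The bracket pairs of a node name its rule, and the rule says which of the pairs immediately inside them belong to each child.

The sentences $\mathbf c\odot\mathbf p$ and $\mathbf c\odot\mathbf q$ differ only in the labels of $k$ innermost pairs. In the first sentence, let $\nu$ be the node owning the first of these. No ancestor of $\nu$ owns a changed pair. The same reading of the second sentence therefore reaches a node that owns the same $k$ pairs as $\nu$. One of them has changed from $p_A$ to $q_A$, so all of them have. The gaps of $\mathbf c$ are thus exactly the components of $\nu$, and $\mathbf c$ accepts everything derived from $A$. Hence $\{\mathbf p,\mathbf q\}$ is a kernel.

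To recover $K$, keep the recurrent strings that contain only old terminals and brackets of old rules. Erase the brackets, and output $w$ if the result is $\#w\#$ with no $\#$ in $w$. Every $w\in K$ is obtained, by Lemma 3 applied to the original grammar. Conversely, each string kept lies within a component of a derived tuple. Replacing new rules by old derivations and erasing brackets shows that it gives a factor of $K^\sharp$, so only members of $K$ are obtained.

For the second statement, add $Z(xy)\leftarrow Z(x)Z(y)$. The contexts of $\dagger$ are now the $u\square v$ with $u,v\in L\cup\{\varepsilon\}$, so $\{\dagger\}$ remains a kernel. The arguments for the other kernels and for recovering $K$ are unchanged. ∎

### 4.4 Copying and Free Word Order

The language $\mathrm{COPY}_2(\{a,b\}^*)$, which models cross-serial dependencies, is non-branching and is not context-free. By Theorem 7, it is a recurrent pattern at kernel size one, but is not a recurrent pattern of any congruential language. Two of Hao's three unnatural patterns require a larger kernel.

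**Proposition 15.** *Neither $\mathrm{COPY}_3(D_1)$ nor $\mathrm{MIX}$ is spinal. Hence neither is a recurrent pattern of a language with the 1-FKP.*

The proof uses two known results. First, $\mathrm{COPY}_3(D_1)$ is not a well-nested MCFL (Kanazawa and Salvati, 2010). Second, no non-branching MCFG generates $\mathrm{MIX}_2$ (Bishop et al., 2025, Theorem C and its proof). Yuyama (2026) applies the second result, through a different reduction, to show that $\mathrm{MIX}_4$ is not well-nested.

*Proof.* The claim about copying follows because spinal grammars are well-nested.

Let $O_2$ be the language of closed walks in $\mathbb Z^2$ with steps $a,\bar a,b,\bar b$. It is the inverse image of MIX under $a\mapsto a$, $\bar a\mapsto bc$, $b\mapsto b$, $\bar b\mapsto ac$. If MIX is spinal, then $O_2$ has a spinal grammar. All yields of a given side nonterminal have the same displacement. Let $C$ bound the absolute values of the coordinates of these displacements, and choose $h$ with $2h\ge\lambda+\rho(4C+2)$.

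Write $\mathrm{MIX}_2$ over $\{a,\bar a\}$, and let $\eta$ insert $b$ after every letter. For $w\in\mathrm{MIX}_2$, put

$$z(w)=\eta(w\,\bar a^ha^h)\,\bar b^{\,|w|+2h}\in O_2.$$

Consider a factor $y$ of $z(w)$ whose displacement is bounded by $C$. If $y$ lies before or within the run of $\bar b$s, then $|y|\le2C+1$. If it crosses the beginning of that run and $|y|\le2h$, then it consists of a suffix of $(ab)^h$ with at most $C$ letters $a$, followed by at most $2C+1$ letters $\bar b$. In every case, $|y|\le4C+2$ or $|y|>2h$.

In a derivation of $z(w)$, a lowest side node with yield longer than $4C+2$ would have a yield of length at most $\lambda+\rho(4C+2)\le2h$. So there is no such node. Replacing side nonterminals by their yields of length at most $4C+2$ therefore gives a non-branching grammar for a subset of $O_2$ that contains every $z(w)$.

The transduction $\eta(w\bar a^ha^h)\bar b^j\mapsto w$, for $w\in\{a,\bar a\}^*$ and $j\ge0$, maps this subset onto $\mathrm{MIX}_2$. It can be computed by a transducer that reads one letter per move. Annotating components with its states gives a non-branching grammar for $\mathrm{MIX}_2$, a contradiction. ∎

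## 5 Sentence-Wide Patterns

MIX itself is congruential. This is consistent with Theorem 7, because an imbalance anywhere in a MIX sentence can be repaired anywhere else, so that every string is recurrent. We now show that, given two forms of recursion, all non-context-free congruential languages behave in this way.

**Definition 16.** A string $m$ is a *conjunction* for $L$ if, whenever two of the strings $u$, $v$, and $umv$ belong to $L$, so does the third. The language $L$ *has parentheticals* if there is an $N\ge1$ such that, for every $f\in\mathrm{Fact}(L)$ of length $N$ and every $s\in L$, some string congruent to $f$ contains $s$ as a factor.

The first condition says that conjoining a sentence neither harms nor repairs a string. The second says that any sufficiently long stretch of words can be rephrased to include a given sentence without changing its distribution. The languages $\mathrm{MOD}_n$, $\mathrm{MIX}_d$, and $D_n$ satisfy both, with $m=\varepsilon$ and $f\equiv fs$.

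**Theorem 17.** *A congruential MCFL with a conjunction and parentheticals is either context-free or rationally equivalent to $\mathrm{MIX}_d$ for some $d\ge3$.*

Every $d\ge3$ occurs. The language $\mathrm{MIX}_d$ is an MCFL (Salvati, 2015; Ho, 2018). Any grammar for it is congruential, because tuples that share a context have the same differences between letter counts (see Clark and Yoshinaka, 2016).

### 5.1 Conjunction

Fix a congruential grammar $G$ for a language $L$ with a conjunction, and write $u\wedge v$ for $umv$. Let $P$ be the set of productions of $\hat G$, indexed by rule and component. For $\pi=r_i$, where $r$ is a rule for $A$, let $\pi^-$ and $\pi^+$ be the $i$th components of $\theta_A$ and $\ell_r$.

The next lemma says that these strings can be exchanged at any distance. Its proof is analogous to the manipulation of identities $axb=cxd$ in prime rings (Martindale, 1969).

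**Lemma 18.** *For all strings $\alpha,\beta,\gamma$, we have $\alpha\pi^-\beta\pi^+\gamma\in L$ if and only if $\alpha\pi^+\beta\pi^-\gamma\in L$.*

*Proof.* Choose a sentence $s=\mathbf c\odot\theta_A$. A string $u$ is in $L$ exactly when $s\wedge u\wedge s$ is. Take $u=\alpha\pi^-\beta\pi^+\gamma$. Use the components of $\theta_A$ before the $i$th from the left copy of $s$, and those after the $i$th from the right copy. With the displayed $\pi^-$, they form an occurrence of $\theta_A$, which we replace by $\ell_r$. The same outer positions, with the original $\pi^+$, now form an occurrence of $\ell_r$, which we replace by $\theta_A$. Both copies of $s$ are restored, and $\pi^-$ and $\pi^+$ have changed places. Since $\theta_A\equiv\ell_r$, membership is unaffected. ∎

A *move* replaces a factor $\pi^-$ by $\pi^+$, with value $\pi\in\mathbb Z^P$, or does the reverse, with value $-\pi$. A *step* is either a move or the replacement of a factor by a congruent string, with value $0$. The value of a sequence of steps is the sum of their values.

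**Lemma 19.** *There is a subgroup $\Lambda\le\mathbb Z^P$ such that, whenever steps of total value $v$ lead from a sentence to a string $u$, we have $u\in L$ if and only if $v\in\Lambda$. Every $v\in\mathbb Z^P$ is the value of some sequence of steps starting at a sentence.*

*Proof.* For each $e=\pm\pi$, fix a sentence $s_e$ that admits a move of value $e$, and let $t_e$ be the result. Conjunctions of the $s_e$ prove the second statement.

Suppose steps of value $v$ lead from $s\in L$ to $u$. List the values of the moves among them, in any order, as $e_1,\dots,e_n$. Then $u\in L$ if and only if $u\wedge s_{e_1}\wedge\cdots\wedge s_{e_n}\in L$. Undo the steps leading to $u$, last first. When the move listed as $e_j$ is undone, also change the $j$th added conjunct to $t_{e_j}$. By Lemma 18, this does not affect membership. Thus

$$u\in L\iff s\wedge t_{e_1}\wedge\cdots\wedge t_{e_n}\in L.$$

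By the conjunction property, the right side does not depend on $s$. If $e_{n-1}=-e_n$, then Lemma 18 restores the last two conjuncts to sentences, which can be dropped. We may list all cancelling pairs last, and the remaining values in a fixed order. Hence membership of $u$ depends only on $v$.

Let $\Lambda$ consist of the values that give sentences. It contains $0$. It is closed under negation because steps are reversible, and under addition because sentences can be conjoined. ∎

Let $\Gamma=\mathbb Z^P/\Lambda$. Write $u\to_a u'$ if some sequence of steps leads from $u$ to $u'$ and its value has image $a\in\Gamma$. If $u\in\mathrm{Fact}(L)$, then $a$ is determined by $u$ and $u'$. Indeed, two such sequences form a round trip inside a sentence, and the value of the round trip lies in $\Lambda$.

**Proposition 20.** *Let $L$ be congruential with a conjunction, and weight each production of $\hat G$ by its image in $\Gamma$. Then $L$ is the set of yields of the $\hat G$-derivations of weight $0$ from start symbols. If $\Gamma$ is finite, $L$ is context-free. If $\Gamma$ has rank $d\ge1$, then $\mathrm{MIX}_{d+1}$ is a rational image of $L$.*

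In other words, $L$ has a context-free valence grammar (Păun, 1980) over an abelian group.

*Proof.* Applying $\theta$ to a $\hat G$-derivation of weight $a$ from a start symbol $S$ gives $\theta_S\to_a w$, where $w$ is its yield. The first claim follows from Lemma 19 and the inclusion $L\subseteq\mathcal L(\hat G)$. If $\Gamma$ is finite, weights can be recorded in nonterminals.

Otherwise, choose independent $a_1,\dots,a_d\in\Gamma$, and put $a_{d+1}=-(a_1+\cdots+a_d)$. Choose sentences $s_j$ and strings $u_j$ with $s_j\to_{a_j}u_j$. Let the homomorphism $h$ send the $j$th letter to $u_jm$. By Lemma 19, $h(w)s_1\in L$ exactly when $w\in\mathrm{MIX}_{d+1}$. ∎

### 5.2 Parentheticals

Write $u\simeq u'$ if $u\to_a u'$ for some $a$. This is a congruence on strings. The set $F=\mathrm{Fact}(L)$ is a union of its classes, because a change of weight $a$ inside a sentence can be offset by a change of weight $-a$ in an added conjunct.

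**Lemma 21.** *If $\Gamma$ is infinite and $L$ has parentheticals, then $F$ has finitely many $\simeq$-classes.*

*Proof.* Choose $a\in\Gamma$ and a homomorphism $\chi\colon\Gamma\to\mathbb Z$ with $\chi(a)>0$. Assuming infinitely many classes, we will construct sentences whose derivations must contain a node with a large excess of weight $a$ over weight $-a$.

*Repeatable strings.* By conjoining, choose a nonempty sentence $s$ that admits a change of weight $a$ and also one of weight $-a$. Since $G$ is congruential, the sentences $(sm)^js$ fall into finitely many $\equiv$-classes. Hence some power $e=(sm)^j$ with $j\ge2$ satisfies $ee\equiv e$. Changing its first $s$ gives nonempty strings $e_+$ and $e_-$ with $e\to_{\pm a}e_\pm$. It follows that $e_\pm\to_{\pm a}e_\pm e_\pm$.

The string $e$ is a factor of the sentence $es$. For each of the finitely many $f\in F$ of length $N$, we can therefore fix strings $\mu_f,\nu_f$ with $f\equiv\mu_fe\nu_f$.

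*The sentences.* Let $\|u\|$ be the least length of a string in the $\simeq$-class of $u$, so that $\|uv\|\le\|u\|+\|v\|$. There are arbitrarily long $f\in F$ with $\|f\|=|f|$, and all their factors have the same property. Take such an $f=f_1\cdots f_n$, with $|f_j|=N$ and $n$ a large multiple of 4. Fix $\alpha,\beta$ with $\alpha f\beta\in L$.

Let $\sigma_j$ be $+$ for $j$ in the first and last quarters of $1,\dots,n$, and $-$ in the middle half. For $M\ge1$, put

$$w_M=\alpha Z_1\cdots Z_n\beta,\qquad Z_j=\mu_{f_j}\,e_{\sigma_j}^M\,\nu_{f_j}.$$

Then $f_j\to_{\sigma_jMa}Z_j$. These weights sum to zero, so $w_M\in L$. Mark the first letter of each displayed $e_\pm$ with its sign, and fix a $G$-derivation of $w_M$.

*Claim 1. There is a constant $c$, independent of $n$ and $M$, such that any component of a node lying inside $Z_1\cdots Z_n$ meets at most $c$ of the $Z_j$.*

A component $x$ is derived from some $A_i$, so $\|x\|\le|\theta(A_i)|$. Prefixes and suffixes of the $Z_j$ also have bounded norm, because every positive power of $e_\pm$ is $\simeq$-equivalent to $e$. If $x$ meets $Z_j,\dots,Z_{j'}$ and no others, then $Z_j\cdots Z_{j'}=yxy'$ for such a prefix $y$ and suffix $y'$. The claim follows from

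$$N(j'-j+1)=\|f_j\cdots f_{j'}\|\le\|y\|+\|x\|+\|y'\|.$$

*Claim 2. For fixed $\alpha f\beta$, the signed number of marks covered by a node is bounded independently of $M$.*

Let the node have label $A$ and yield $\mathbf x$, with $\theta(A_i)\to_{b_i}x_i$. Since $\theta_A$ and $\mathbf x$ share a context, $\sum_ib_i=0$. Obtain $x_i^\circ$ from $x_i$ by shortening its run of complete copies of $e_\pm$ in each $Z_j$ to a single copy, if there is such a run. Let $d_i$ be the signed number of copies deleted. Then $x_i^\circ\to_{d_ia}x_i$, so

$$\theta(A_i)\to_{b_i-d_ia}x_i^\circ.$$

We have $|x_i^\circ|\le|w_3|$, and weights are determined by their endpoints. Thus $b_i-d_ia$ ranges over a finite set independent of $M$. Summing over $i$ and applying $\chi$ bounds $\sum_id_i$. This sum differs from the signed number of marks by at most $2n\kappa$, which proves the claim.

*The contradiction.* Choose $n>8\rho\kappa c$, and let $M$ be large. Follow a heavy path to the first node covering at most $nM/4$ marks. It covers at least $(nM/4-\lambda)/\rho$.

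A component of this node that extends outside $Z_1\cdots Z_n$ contains no negative mark, since it would then also contain all $nM/4$ marks of an outer quarter. By Claim 1, each remaining component contains at most $cM$ marks. The signed number of marks is therefore at least

$$\frac{nM/4-\lambda}{\rho}-2\kappa cM.$$

This tends to infinity with $M$, contradicting Claim 2. ∎

*Proof of Theorem 17.* Suppose $L$ is not context-free. By Proposition 20, $\Gamma$ has some rank $d\ge1$, and $\mathrm{MIX}_{d+1}$ is a rational image of $L$.

By Lemma 21, the $\simeq$-classes of $F$ can serve as the states of a finite automaton. Choose a representative $r_q$ of each class $q$, with $\varepsilon$ representing the initial class. On reading a letter $x$ in state $q$, the automaton rejects if $r_qx\notin F$. Otherwise it moves to the class $q'$ of $r_qx$ and adds to a register the weight $b$ for which $r_{q'}\to_br_qx$.

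After reading $w\in F$, its state $q$ and register value $b$ satisfy $r_q\to_bw$. By Lemma 19, $w\in L$ exactly when $q$ contains a sentence and $b$ is the weight leading from $r_q$ to that sentence.

The torsion part of the register can be kept in the state, leaving a register in $\mathbb Z^d$. Let $d+1$ letters represent the $d$ unit vectors and the negative of their sum. The strings representing zero then form $\mathrm{MIX}_{d+1}$. A transducer can output a string for each weight added, followed by a string for the negative of the required final value. Its output lies in $\mathrm{MIX}_{d+1}$ exactly when its input lies in $L$. Inverting it shows that $L$ is a rational image of $\mathrm{MIX}_{d+1}$. Since $\mathrm{MIX}_2$ is context-free and $L$ is not, $d+1\ge3$. ∎

## 6 Conclusion

The two lowest classes considered here make substantive predictions about repeatable constructions, and these predictions hold in every dimension. Kernels of size one permit cross-serial dependencies while excluding clause-bounded MIX and the copying of Dyck words. To this extent, learnability can do the work that Hao (2019) assigns to well-nestedness. It cannot exclude $\mathrm{MOD}_n$, which is regular and is a recurrent pattern at every level.

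Coordination makes the predictions less attractive. Suppose that Swiss German is closed under coordination, and that a mismatch inside a completed cross-serial clause cannot be repaired outside it. Then Shieber's construction is a non-context-free recurrent pattern. By Proposition 10, the language is not congruential and lacks the 1-FKP, whatever dimension is allowed. Yet the next kernel size already admits every multiple context-free pattern, even under coordination. For congruential languages with a conjunction and parentheticals, the only non-context-free behavior left is the sentence-wide counting that the learnability account was meant to eliminate.

These results concern the classes of Definition 4 and do not apply to all possible learners. It remains open whether some other distributional condition is compatible with coordination and has exactly the well-nested MCFLs as its recurrent patterns.
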